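# A Direct Convergence Proof of Preconditioned Gradient Descent for Sketched Mixture Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mixture model can be learned by fitting finitely many values of its characteristic function. Gabet and Ferreira Da Costa stated a local linear convergence theorem for preconditioned gradient descent (PGD) on this problem, based on bounds on the Hessian of the loss. We give a shorter argument that uses no Hessian. One step of PGD equals the step that each component would take alone, plus an interference term that is bounded by the mean value theorem. The published statement turns out to be false for some admissible densities in every dimension. Our argument proves it, with the same radius, rate and separation condition, for every density for which it is true. Explicit sufficient conditions and counterexamples are provided.**

## I. Introduction

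Sketched mixture learning replaces a data set by a few values of its empirical characteristic function, and fits the weights and centroids of a mixture to these values by least squares [3]. The loss is not convex. Gabet and Ferreira Da Costa [1, Theorem 1] state that gradient descent with a diagonal preconditioner nevertheless converges linearly, in any dimension and for any "admissible" component density, once the initial relative error is at most $1-\sqrt{2/3}$.

Their argument follows that of Ferreira Da Costa and Chi [2] for the one-dimensional Fejér kernel. It integrates the Hessian of the loss along a segment, splits the Hessian into a Gram part and a residual part, and bounds each block. These bounds occupy two appendices in [2], and their multidimensional versions are stated without proof in [1]. Curvature estimates also underlie the related results [4]–[7], while [8] treats a non-diagonal preconditioner in dimension one. We know of no other proof of the theorem of [1], and of no correction to it.

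### A. Contributions and Organization of the Paper

We estimate the update itself. The convergence proof consists of one identity, one application of the mean value theorem and an induction. It uses no lemma from earlier work.

The theorem of [1] cannot be proved for all admissible densities, because it is false in that generality (Proposition 1). Theorem 1 proves its conclusion under two conditions on the kernel and shows that both are necessary. The proof therefore covers every density for which the conclusion holds. Corollary 1 derives the two conditions from a radial envelope and the second and fourth moments of the spectrum.

The algorithm and the error metric come from [1], [2]. We measure interference by a continuous version of Tropp's cumulative coherence [9]; a related notion appears in [7]. Treating a kernel separately near and far from the origin, and summing its tails over separated points, are standard in super-resolution [10], [11]. What we add is the use of this separation on the nonlinear update, the converse, and the counterexamples.

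Section II describes the model and the algorithm. Section III states the results, and Section IV proves Theorem 1. Section V treats the explicit conditions and the counterexamples, and Section VI concludes.

### B. Notation and Definitions

We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced matrix norm, $\mathbf e_p$ for the coordinate vectors, and $\mathbf 1$ for the all-one vector. Let $N=2n+1$. Points of the torus $\mathbb T_N^d=(\mathbb R/N\mathbb Z)^d$ are represented in $[-N/2,N/2]^d$. A family of points is *$L$-separated* if its pairwise $\ell_\infty$ distances on the torus are at least $L$. Finally,
$$\varepsilon_0=1-\sqrt{2/3}=0.18350\ldots<1/5 .$$

## II. Sketched Mixture Learning

### A. Problem Formulation

Let $g$ be a known probability density on $\mathbb R^d$, and let $\widehat g(\boldsymbol\omega)=\int g(\boldsymbol t)e^{-2i\pi\langle\boldsymbol\omega,\boldsymbol t\rangle}d\boldsymbol t$. The unknown mixture is $\sum_{j=1}^r a_j^\star g(\cdot-\boldsymbol\tau_j^\star)$, with $r\ge2$ positive weights. Its characteristic function is observed exactly, as in the infinite-sample setting of [1], on the grid $\Omega=\{-n/N,\dots,n/N\}^d$.

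Put $Z_N=\sum_{\boldsymbol\omega\in\Omega}|\widehat g(\boldsymbol\omega)|^2$. The loss at $\boldsymbol\theta=(\boldsymbol a,\boldsymbol\tau)$ and the autocorrelation kernel are
$$\mathcal L(\boldsymbol\theta)=\frac1{2Z_N}\sum_{\boldsymbol\omega\in\Omega}|\widehat g(\boldsymbol\omega)|^2\Big|\sum_{l=1}^r\big(a_le^{-2i\pi\langle\boldsymbol\omega,\boldsymbol\tau_l\rangle}-a_l^\star e^{-2i\pi\langle\boldsymbol\omega,\boldsymbol\tau_l^\star\rangle}\big)\Big|^2,\tag{1}$$
$$K(\boldsymbol t)=\frac1{Z_N}\sum_{\boldsymbol\omega\in\Omega}|\widehat g(\boldsymbol\omega)|^2\cos(2\pi\langle\boldsymbol\omega,\boldsymbol t\rangle).\tag{2}$$
The kernel is even and $N$-periodic, with $K(\mathbf 0)=1$ and $\nabla K(\mathbf 0)=\mathbf 0$.

Two conventions of [1] need to be fixed. First, its argument requires $K(\mathbf 0)=1$, so we divide by $Z_N$, as in [2]. Second, it treats $K$ as $1$-periodic, so we read its separation $\Delta$ as a fraction of the period. The substitution $\boldsymbol\tau\mapsto\boldsymbol\tau/N$ leads to the unit torus and changes neither the algorithm nor the error metric. Section V-D discusses other readings.

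### B. Learning with Preconditioning

Let $\sigma_p=(-\partial_p^2K(\mathbf 0))^{1/2}$ for $1\le p\le d$. The function $\widehat g$ is continuous and $\widehat g(\mathbf 0)=1$. By convergence of Riemann sums, $Z_N/N^d$ and each $\sigma_p$ have positive limits. Hence there are $c_g>0$ and $N_g$ such that
$$\min_p\sigma_p\ge c_g\qquad\text{for } N\ge N_g.\tag{3}$$
We consider only $N\ge N_g$. This loses nothing, since a large enough constant in (8a) below excludes the other values of $N$.

**Algorithm 1 (PGD [1]).** Starting from $\boldsymbol\theta_0$, set $\boldsymbol\theta_{k+1}=\boldsymbol\theta_k^+$, where
$$a_j^+=a_j-\frac{\partial\mathcal L}{\partial a_j},\qquad \tau_{j,p}^+=\tau_{j,p}-\frac1{\sigma_p^2a_j^2}\,\frac{\partial\mathcal L}{\partial\tau_{j,p}}.\tag{4}$$

## III. Analysis of Algorithm 1

### A. Metrics of Analysis

Let $\kappa=a^\star_{\max}/a^\star_{\min}$ be the dynamic range. Let $L^\star=N\Delta(\boldsymbol\tau^\star)\le N/2$ be the smallest distance between two true centroids on $\mathbb T_N^d$. The error of component $j$ is $\boldsymbol z_j=(u_j,\boldsymbol x_j)$, with coordinates indexed from $0$ to $d$, where
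$$u_j=a_j/a_j^\star-1,\qquad x_{j,p}=\sigma_p(\tau_{j,p}-\tau_{j,p}^\star).\tag{5}$$
Then $E=\max_j\|\boldsymbol z_j\|$ is the metric $\|\boldsymbol S(\boldsymbol\theta-\boldsymbol\theta^\star)\|_\infty$ of [1]. We write $E_k$ for its value at $\boldsymbol\theta_k$.

Two quantities, both depending only on the kernel, govern the iteration. The first describes an isolated component. Put $F(\boldsymbol x)=K(x_1/\sigma_1,\dots,x_d/\sigma_d)$ and
$$T(u,\boldsymbol x)=\Big(F(\boldsymbol x)-1,\ \boldsymbol x+\frac{\nabla F(\boldsymbol x)}{1+u}\Big),\qquad \rho_N(\varepsilon)=\sup_{0<\|\boldsymbol z\|\le\varepsilon}\frac{\|T(\boldsymbol z)\|}{\|\boldsymbol z\|}.\tag{6}$$
The second describes the tails. Let $D_0$ be the identity operator, let $D_p=\sigma_p^{-1}\partial_p$ for $p\ge1$, and put
$$M(\boldsymbol t)=\max_{0\le p,q\le d}|D_pD_qK(\boldsymbol t)|,\qquad \mu_N(L)=\sup\sum_{l=1}^mM(\boldsymbol t_l).\tag{7}$$
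The supremum is over all $L$-separated families $\mathbf 0,\boldsymbol t_1,\dots,\boldsymbol t_m$ with $m\ge0$.

### B. Asymptotic Convergence Guarantees

**Definition 1 (Admissible density).** The density $g$ is *admissible* if for each $N$ there is a function $h\ge M$ on $\mathbb T_N^d$ that is a nonincreasing function of each of $|t_1|,\dots,|t_d|$, with $\int_{\mathbb T_N^d}h$ bounded independently of $N$. It is *radially admissible* if $h$ can be chosen as a nonincreasing function of $\|\boldsymbol t\|$.

The first notion is that of [1], with its envelopes merged into one; they are recovered as $h$, $\sigma_ph$ and $\sigma_p\sigma_qh$. The two notions coincide when $d=1$.

**Definition 2 (Convergence guarantee).** Let $0<\varepsilon\le\varepsilon_0$. The density $g$ satisfies $\mathrm G(\varepsilon)$ if there is $C_g>0$ with the following property. For every $n\ge2$, every mixture with $\kappa>1$ and every initial point such that
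$$\gamma:=C_g(L^\star/2)^{-d}\kappa<\tfrac12,\tag{8a}$$
$$4\le L^\star\max_p\sigma_p,\tag{8b}$$
$$E_0\le\varepsilon,\tag{8c}$$
the iterates of Algorithm 1 obey
$$E_k\le\big(\tfrac12+\gamma\big)^kE_0\qquad\text{for all }k\ge0.\tag{9}$$

Theorem 1 of [1] asserts that every admissible density satisfies $\mathrm G(\varepsilon_0)$. Our main result determines exactly which densities do. It does not depend on how admissibility is defined.

**Theorem 1 (Asymptotic convergence of PGD).** *Let $d\ge1$ and $0<\varepsilon\le\varepsilon_0$. A density $g$ satisfies $\mathrm G(\varepsilon)$ if and only if there is $B>0$ such that, for all $N\ge B$ and $L\ge B$,*
$$\rho_N(\varepsilon)\le\tfrac12+BN^{-d},\tag{A}$$
$$\mu_N(L)\le BL^{-d}.\tag{B}$$
*In that case $C_g$ can be chosen so that* (9) *holds without assuming* (8b).

### C. Explicit Conditions and Limits of the Guarantee

Draw $\boldsymbol\omega$ from the density proportional to $|\widehat g|^2$ on $[-\frac12,\frac12]^d$, and set $\xi_p=\omega_p/(\mathbb E\,\omega_p^2)^{1/2}$. Define
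$$\boldsymbol R=\mathbb E\,\boldsymbol\xi\boldsymbol\xi^\top,\qquad \eta=\|\boldsymbol I-\boldsymbol R\|,\qquad \beta=\max_{\|\boldsymbol v\|_2=1}\mathbb E\langle\boldsymbol\xi,\boldsymbol v\rangle^4 .$$
Note that $\eta=0$ if $d=1$ or if $g$ is even in each coordinate.

**Corollary 1 (Explicit conditions).** *A radially admissible density satisfies $\mathrm G(\varepsilon)$ whenever $0<\varepsilon\le\varepsilon_0$ and*
$$\max\Big\{\frac{d(1+\eta)\varepsilon}2,\ \frac{\eta+\varepsilon+\beta d^{3/2}\varepsilon^2/6}{1-\varepsilon}\Big\}<\frac12.\tag{10}$$
*In particular, it satisfies the published guarantee $\mathrm G(\varepsilon_0)$ if $d\le5$, $\eta=0$ and $\beta d^{3/2}\le40$. In any dimension, it satisfies $\mathrm G(\varepsilon)$ for some $\varepsilon>0$ if $\eta<1/2$.*

Restrictions on the fourth moment, the correlation, the envelope and the dimension are all needed.

**Proposition 1 (Counterexamples).**

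1. *For $d=1$, some admissible density fails $\mathrm G(\varepsilon_0)$.*
2. *For each $d\ge2$, some radially admissible density fails $\mathrm G(\varepsilon)$ for every $\varepsilon$.*
3. *For each $d\ge3$, some admissible density with $\eta=0$ fails $\mathrm G(\varepsilon)$ for every $\varepsilon$.*
4. *If any density satisfies $\mathrm G(\varepsilon)$, then $d(\varepsilon/2+\varepsilon^2/3)\le1$. Hence no density satisfies $\mathrm G(\varepsilon_0)$ when $d\ge10$.*

## IV. Proof of Theorem 1

### A. Decomposition of the Update

Expanding the square in (1) gives
$$\mathcal L=\tfrac12\sum_{j,l}a_ja_lK(\boldsymbol\tau_j-\boldsymbol\tau_l)-\sum_{j,l}a_ja_l^\star K(\boldsymbol\tau_j-\boldsymbol\tau_l^\star)+\text{const}.$$
For $0\le p\le d$, define the interference at component $j$ by
$$I_{j,p}=\sum_{l\ne j}\big[a_lD_pK(\boldsymbol\tau_j-\boldsymbol\tau_l)-a_l^\star D_pK(\boldsymbol\tau_j-\boldsymbol\tau_l^\star)\big].\tag{11}$$
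Since $K$ is even and $K(\mathbf 0)=1$,
$$\frac{\partial\mathcal L}{\partial a_j}=a_j-a_j^\star F(\boldsymbol x_j)+I_{j,0},\qquad \frac{\partial\mathcal L}{\partial\tau_{j,p}}=\sigma_pa_j\big(I_{j,p}-a_j^\star\partial_pF(\boldsymbol x_j)\big).$$
In the coordinates (5), the update (4) is therefore
$$\boldsymbol z_j^+=T(\boldsymbol z_j)-\Big(\frac{I_{j,0}}{a_j^\star},\frac{I_{j,1}}{a_j},\dots,\frac{I_{j,d}}{a_j}\Big).\tag{12}$$

### B. Bound on the Interference

**Lemma 1 (One step).** *If $E\le\varepsilon\le1/5$ and $L^\star\min_p\sigma_p\ge1$, then*
$$E^+\le\big(\rho_N(\varepsilon)+3d\,\kappa\,\mu_N(L^\star/2)\big)E.\tag{13}$$

*Proof.* Keep $\boldsymbol\tau_j$ fixed, and move the other components linearly from their true values to their current ones. For $s\in[0,1]$ and $l\ne j$, put
$$\boldsymbol t_l(s)=\boldsymbol\tau_j-\boldsymbol\tau_l^\star-s(\boldsymbol\tau_l-\boldsymbol\tau_l^\star),\qquad f(s)=\sum_{l\ne j}a_l^\star(1+su_l)\,D_pK(\boldsymbol t_l(s)).$$
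Then $I_{j,p}=f(1)-f(0)$, and
$$f'(s)=\sum_{l\ne j}a_l^\star\Big[u_lD_pK-(1+su_l)\sum_{q=1}^dx_{l,q}D_qD_pK\Big](\boldsymbol t_l(s)).$$
Each centroid stays within $E/\min_p\sigma_p\le L^\star/5$ of its true position. So $\mathbf 0$ and the points $\boldsymbol t_l(s)$ are $L^\star/2$-separated, and the mean value theorem gives
$$|I_{j,p}|\le a_{\max}^\star\big(1+\tfrac65d\big)\,\mu_N(L^\star/2)\,E .$$
The denominators in (12) are at least $\frac45a^\star_{\min}$, and $\frac54(1+\frac65d)\le3d$. Together with $\|T(\boldsymbol z_j)\|\le\rho_N(\varepsilon)E$, this proves (13). ∎

### C. End of the Convergence Proof

Assume (A) and (B). Both remain true when $B$ increases, so we may take $B\ge\max\{N_g,1/c_g\}$. Set $C_g=B^d+(3d+1)B$. Condition (8a) gives $N\ge L^\star/2\ge B$, and then (3) gives $L^\star\min_p\sigma_p\ge1$. The factor in (13) is at most
$$\tfrac12+BN^{-d}+3d\kappa B(L^\star/2)^{-d}\le\tfrac12+\gamma<1 .$$
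Thus $E_k\le\varepsilon$ implies $E_{k+1}\le(\frac12+\gamma)E_k\le\varepsilon$. The weights stay positive, and (9) follows by induction. ∎

### D. The Converse

Assume $\mathrm G(\varepsilon)$. We apply (9) with $k=1$ to two kinds of mixtures.

*Condition* (A). Take two components with weights $\frac13,\frac23$ and centroids $\mathbf 0,\frac N2\mathbf e_1$. Then $\gamma=2C_g(N/4)^{-d}$, and (8a) and (8b) hold for large $N$. Start from any $\boldsymbol z_1$ with $\|\boldsymbol z_1\|\le\varepsilon$, and from $\boldsymbol z_2=\mathbf 0$. Every $I_{1,p}$ vanishes, so $\boldsymbol z_1^+=T(\boldsymbol z_1)$. Hence $\rho_N(\varepsilon)\le\frac12+2C_g(N/4)^{-d}$.

*Condition* (B). Let $L$ be large enough that $c_gL\ge4$ and $\kappa:=(L/2)^d/(4C_g)>1$. Let $\mathbf 0,\boldsymbol t_1,\dots,\boldsymbol t_m$ be $L$-separated, with $m\ge1$. Place components numbered $0,\dots,m$ at $\mathbf 0,-\boldsymbol t_1,\dots,-\boldsymbol t_m$, with weights proportional to $1,\kappa,\dots,\kappa$. Then $\gamma\le\frac14$ and (8b) holds.

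Fix $p,q\in\{0,\dots,d\}$. For small $s>0$, start from $\boldsymbol z_0=\mathbf 0$ and $\boldsymbol z_l=\pm s\,\mathbf e_q$ for $l\ge1$, choosing the sign of $D_pD_qK(\boldsymbol t_l)$. By (9), (11) and (12),
$$s\ge|z_{0,p}^+|=\kappa s\sum_{l=1}^m|D_pD_qK(\boldsymbol t_l)|+O(s^2).$$
Divide by $s$, let $s\to0$, and sum over $p$ and $q$. This gives
$$\mu_N(L)\le(d+1)^2/\kappa=4(d+1)^2C_g(L/2)^{-d}.\qquad∎$$

## V. Explicit Conditions and Counterexamples

In this section $\boldsymbol\xi_N$ is defined like $\boldsymbol\xi$, but with $\boldsymbol\omega$ drawn from $\Omega$ with probabilities $|\widehat g(\boldsymbol\omega)|^2/Z_N$. Then $F(\boldsymbol x)=\mathbb E\cos\langle\boldsymbol\xi_N,\boldsymbol x\rangle$. By convergence of Riemann sums, the associated $\boldsymbol R_N,\eta_N,\beta_N$ tend to $\boldsymbol R,\eta,\beta$. Likewise, $F$ and $\nabla F$ tend pointwise to $F_\infty(\boldsymbol x)=\mathbb E\cos\langle\boldsymbol\xi,\boldsymbol x\rangle$ and its gradient.

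### A. Proof of Corollary 1

*Condition* (A). Let $\|(u,\boldsymbol x)\|=s\le\varepsilon$ and $Y=\langle\boldsymbol\xi_N,\boldsymbol x\rangle$. Since $1-\cos Y\le Y^2/2$,
$$|F(\boldsymbol x)-1|\le\tfrac12\boldsymbol x^\top\boldsymbol R_N\boldsymbol x\le\tfrac12d(1+\eta_N)s^2 .$$
Since $|Y-\sin Y|\le|Y|^3/6$, and $\mathbb E|\xi_{N,p}||Y|^3\le\beta_N\|\boldsymbol x\|_2^3$ by Hölder's inequality,
$$\begin{aligned}|(1+u)x_p+\partial_pF(\boldsymbol x)|&=\big|[(\boldsymbol I-\boldsymbol R_N)\boldsymbol x]_p+ux_p+\mathbb E\,\xi_{N,p}(Y-\sin Y)\big|\\&\le\eta_Ns+s^2+\beta_Nd^{3/2}s^3/6 .\end{aligned}$$
Thus $\limsup_N\rho_N(\varepsilon)$ is at most the left side of (10), and (A) follows.

*Condition* (B). Let $\mathbf 0,\boldsymbol t_1,\dots,\boldsymbol t_m$ be $L$-separated. Let $Q_l$ be the open cube of side $L/2$ centered at $(1-L/(4\|\boldsymbol t_l\|))\boldsymbol t_l$. Its points have norm at most $\|\boldsymbol t_l\|$, so $h\ge M(\boldsymbol t_l)$ on $Q_l$. They are also at distance less than $L/2$ from $\boldsymbol t_l$, so the cubes are disjoint. Hence $(L/2)^d\sum_lM(\boldsymbol t_l)\le\int h$, which gives (B).

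Theorem 1 now applies. For $\varepsilon=\varepsilon_0$, $d\le5$, $\eta=0$ and $\beta d^{3/2}\le40$, the two terms in (10) are below $0.459$ and $0.4998$. As $\varepsilon\to0$, their maximum tends to $\eta$. ∎

### B. Admissible Examples

Suppose that $\widehat g$ is smooth and compactly supported in $(-\frac12,\frac12)^d$. Let $A$ be the inverse Fourier transform of $|\widehat g|^2$. Poisson summation gives
$$K(\boldsymbol t)=\frac{N^d}{Z_N}\sum_{\boldsymbol m\in\mathbb Z^d}A(\boldsymbol t+N\boldsymbol m).\tag{14}$$
Since $A$ is a Schwartz function, (3) and (14) give $M(\boldsymbol t)\le C(1+\|\boldsymbol t\|)^{-d-1}$ on $[-N/2,N/2]^d$, uniformly in $N$. So $g$ is radially admissible.

For a first example, take a smooth, rotation-invariant $\varphi\ge0$, supported in the Euclidean ball of radius $1/8$, with $\int\varphi^2=1$. Then $g_0=|\widehat\varphi|^2$ is a density. Its transform $\widehat g_0=\varphi*\varphi$ is smooth, nonnegative, rotation-invariant and supported in the ball of radius $1/4$.

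Convolving $g_0$ with a Gaussian gives $\widehat g(\boldsymbol\omega)=\widehat g_0(\boldsymbol\omega)e^{-\|\boldsymbol\omega\|_2^2/\delta^2}$. Here $\eta=0$, and $\beta\to3$ as $\delta\to0$ by dominated convergence. For small $\delta$, Corollary 1 therefore gives $\mathrm G(\varepsilon_0)$ when $d\le5$, because $3\cdot5^{3/2}<40$. It also gives $\mathrm G(1/(6d))$ in every dimension. By part 4 of Proposition 1, the order $1/d$ cannot be improved.

### C. Proof of Proposition 1

Let $T_\infty$ be the map (6) with $F_\infty$ in place of $F$. Letting $N\to\infty$ in (A) shows that $\mathrm G(\varepsilon)$ implies
$$\|T_\infty(\boldsymbol z)\|\le\tfrac12\|\boldsymbol z\|\qquad\text{for }\|\boldsymbol z\|\le\varepsilon.\tag{15}$$

*Part 1.* For $0<\delta<\frac12$, let $\widehat g(\omega)=(1-\delta)\widehat g_0(\omega/\delta)+\delta\widehat g_0(\omega)$. This defines a density, which is admissible by Section V-B. The moments $m_i=\int|\omega|^i\,\widehat g(\omega)^2d\omega$ satisfy $m_0\ge c\delta$, $m_2\ge c\delta^2$ and $m_1\le C\delta^2$, with $c,C>0$ independent of $\delta$. Therefore
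$$|F_\infty'|\le\mathbb E|\xi|=m_1/\sqrt{m_0m_2}=O(\sqrt\delta).$$
The position coordinate of $T_\infty(0,\varepsilon_0)$ is then $\varepsilon_0+O(\sqrt\delta)$. This contradicts (15) for small $\delta$.

*Part 2.* Let $\boldsymbol W=\frac14\boldsymbol I+\frac34\mathbf 1\mathbf 1^\top$ and $\widehat g(\boldsymbol\omega)=\widehat g_0(\sqrt d\,\boldsymbol W^{-1/2}\boldsymbol\omega)$. The eigenvalues of $\boldsymbol W$ are at most $d$, so Section V-B shows that $g$ is radially admissible. Rotation invariance of $\widehat g_0$ gives $\boldsymbol R=\boldsymbol W$. Since $\nabla F_\infty(\boldsymbol x)=-\boldsymbol R\boldsymbol x+O(\|\boldsymbol x\|^3)$,
$$T_\infty(0,s\mathbf 1)=\big(0,-\tfrac34(d-1)s\mathbf 1\big)+O(s^2).$$
This contradicts (15) for every $\varepsilon$. For $d\ge3$, the step even enlarges arbitrarily small errors.

*Part 3.* Take the product of Fejér densities, with $\widehat g(\boldsymbol\omega)=\prod_p(1-2|\omega_p|)_+$. It has $\eta=0$. The inverse transform of $|\widehat g|^2$ is
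$$A(\boldsymbol t)=3^{-d}\prod_p\psi(t_p),\qquad\psi(t)=\frac{6(\pi t-\sin\pi t)}{(\pi t)^3}.$$
The functions $\psi,\psi',\psi''$ are $O((1+|t|)^{-2})$. So (14) still holds and yields the envelope $h(\boldsymbol t)=C\prod_p(1+|t_p|)^{-2}$. Hence $g$ is admissible. However, for a fixed positive integer $L$ and $N\to\infty$,
$$\mu_N(L)\ge K(L\mathbf e_1)\longrightarrow\psi(L)=6/(\pi L)^2 .$$
Thus (B) fails when $d\ge3$.

*Part 4.* Apply (15) to $\boldsymbol z=(s,s\mathbf 1)$ with $0\le s\le\varepsilon$. The position coordinates give $-\partial_pF_\infty(s\mathbf 1)\ge s(1+s)/2$ for each $p$. The weight coordinate at $s=\varepsilon$ then gives
$$\frac\varepsilon2\ge1-F_\infty(\varepsilon\mathbf 1)=-\int_0^\varepsilon\sum_{p=1}^d\partial_pF_\infty(s\mathbf 1)\,ds\ge d\Big(\frac{\varepsilon^2}4+\frac{\varepsilon^3}6\Big).$$
Finally, $\varepsilon_0/2+\varepsilon_0^2/3>1/10$. ∎

These examples also locate the gaps in [1]. Its Lemma 2 bounds the residual part of the Hessian by a quantity that decays with the separation. That part contains the term $-a_j^\star\nabla K(\boldsymbol\tau_j-\boldsymbol\tau_j^\star)$, which does not decay. Its Lemma 3 overlooks the mixed derivatives of $K$ at the origin, and the slow decay that a coordinatewise envelope allows along the axes.

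### D. Other Normalizations

The failure of the published statement is not caused by the conventions of Section II.

- If the loss is not divided by $Z_N$, an error in a single weight is multiplied by $1-Z_N$ in one step, and $Z_N\to\infty$.
- If admissibility is imposed on the unnormalized $N$-periodic kernel over $[-\frac12,\frac12]^d$, then no density is admissible. Indeed, the integral of that kernel is at least $(2/\pi)^dZ_N$.
- If $\widehat g$ is sampled on $\{-n,\dots,n\}^d$, the normalized kernel is $1$-periodic, and a narrow Gaussian is admissible with $h=1$. Its kernel tends to a positive function. Two centroids differing by $\mathbf e_1/2$ meet the separation conditions for any fixed $\kappa$ once $N$ is large. A relative error $s$ in the larger weight alone creates a relative error $\kappa K(\mathbf e_1/2)s$ in the smaller one, which exceeds $s$ for large $\kappa$.

## VI. Conclusion

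The local linear convergence of PGD follows from the identity (12) and the mean value theorem. The same identity shows that the guarantee of [1] holds exactly when an isolated component contracts as in (A) and the kernel tails satisfy (B). Admissibility alone ensures neither condition in general. A radial envelope and the moment bound (10) ensure both, in any dimension and for any number of components. We have not treated sketches computed from finitely many samples, which add a noise term to (12).
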